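# Invertible additive noise models in every dimension: a classification of smooth models with positive analytic noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive noise model orients an edge only if no such model fits in the opposite direction. The exceptions are known when cause and effect are scalars. We determine them for $Y=f(X)+\epsilon$ with $X$ and $Y$ of arbitrary dimensions. We assume that $f$ is smooth and that $X$ and $\epsilon$ have positive densities vanishing at infinity, smooth for $X$ and real analytic for $\epsilon$. Nothing is assumed about the rank of $f$ or the regularity of the backward model. Such a model is invertible if and only if, after affine changes of coordinates and the removal of independent nuisance variables, $(X,Y)$ consists of independent pairs from three explicit families: Gaussian, gamma and Dirichlet. Within this class we obtain an exact description of the noise laws under which every nonconstant mechanism is identifiable, and explicit identifiability conditions for DAGs with vector-valued nodes. The proof shows that invertibility forces a Kähler metric built from the noise density to be locally homogeneous.

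## 1 Introduction

Conditional independence determines a causal DAG only up to Markov equivalence. Additive noise models [2] can do better. If $Y=f(X)+\epsilon$ with $\epsilon$ independent of $X$, and no such representation holds from $Y$ to $X$, the edge can be oriented. The method therefore depends on knowing which models are *invertible*. Tillman, Gretton and Spirtes [1] built weakly additive noise models and the kPC algorithm around this difficulty. Their algorithm tests for invertibility case by case, and they do not characterize when it occurs.

For two scalar variables with smooth positive densities the answer is known [3]. Structure learning also raises the question for vectors, since (i) the parents of a node form a vector, and (ii) a node is often a group of measurements, such as the voxels of a brain region. For vectors the linear case is classical [6]. In the nonlinear case invertibility is known to imply a system of differential equations [5], which to our knowledge has not been solved.

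In this paper we classify the invertible models in all dimensions. We assume a smooth mechanism and positive densities that vanish at infinity, smooth for the cause and real analytic for the noise. There are exactly three building blocks. One is the Gaussian pair. The other two have log-sum-exp mechanisms, with log-gamma or log-Dirichlet noise.

The idea is to study the local form of the interaction between $x$ and $y$ in the log density. The forward model ties this form to the residual $y-f(x)$, and the backward model ties it to $x-g(y)$. The two residuals can be varied separately, so the form is the same at every point. This produces a homogeneous Kähler manifold, which turns out to be a product of a flat space and projective spaces. The flat factor gives the Gaussian and gamma pairs, and each projective factor gives a Dirichlet pair.

Section 2 gives background, section 3 defines the three families, and section 4 proves the classification. Section 5 discusses related research, section 6 gives consequences for structure learning, and section 7 concludes.

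## 2 Background

Smooth means $C^\infty$ and analytic means real analytic. Let $X\in\mathbb R^m$ and $Y\in\mathbb R^n$. An *additive noise model* is a representation $Y=f(X)+\epsilon$ with $\epsilon\perp\!\!\!\perp X$. It is *regular* if

- $f$ is smooth;
- $X$ has a smooth positive density that tends to zero at infinity;
- $\epsilon$ has an analytic positive density that tends to zero at infinity.

It is *invertible* if $X-g(Y)\perp\!\!\!\perp Y$ for some measurable $g$.

We use four published results.

**(F1) Invariants** [8]. Consider families $T=(T^{jk})_{j,k\ge2}$ of linear maps $(\mathbb C^r)^{\otimes j}\to(\mathbb C^r)^{\otimes k}$ in which $T^{kj}$ is the adjoint of $T^{jk}$. A *word* in $T$ is an operator
$$O=\pi\circ(T^{j_1k_1}\otimes\cdots\otimes T^{j_lk_l}),\qquad \textstyle\sum j_i=\sum k_i=N,$$
where $\pi$ permutes the $N$ tensor factors. If every word has the same trace in two families, then a unitary map of $\mathbb C^r$ carries one family to the other. Indeed, these traces span the nonconstant polynomial invariants of $GL_r(\mathbb C)$, and hence those of $U(r)$. The latter separate the orbits of each finite subfamily, and compactness gives one unitary map for the whole family.

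**(F2) Continuation** [9, Ch. VI], [10]. On a connected, simply connected analytic Riemannian manifold, every germ of a Killing field extends globally. So does every germ of a local isometry into a complete analytic manifold of the same dimension. On a complete simply connected manifold, Killing fields split along the de Rham factors.

**(F3) The Dorfmeister–Nakajima theorem** [11]. A homogeneous Kähler manifold is a holomorphic fibre bundle over a homogeneous bounded domain. The fibre, with its induced metric, is the product of a flat homogeneous Kähler manifold and a compact simply connected homogeneous Kähler manifold.

**(F4) Flag manifolds** [12, Ch. 8]. A compact simply connected homogeneous Kähler manifold is a Kähler product of flag manifolds $K_i/H_i$, where the compact simple group $K_i$ is the connected isometry group of the factor. By the classification of root systems, $\dim_{\mathbb C}K_i/H_i\le\operatorname{rank}K_i$ only for a projective space with a multiple of the Fubini–Study metric.

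## 3 Standard invertible models

**Definition 3.1.** Let $X\in\mathbb R^a$ and $Y\in\mathbb R^b$ with $a,b\ge1$. Put $x_0=y_0=0$ and
$$\Lambda(x,y)=\sum_{j=0}^a\sum_{k=0}^b M_{jk}e^{x_j+y_k},\qquad M_{jk}\ge0 .$$
We call $(X,Y)$

1. a *Gaussian pair* if it has a Gaussian density;
2. a *gamma pair* if its density is proportional to $\exp(\alpha\cdot x+\beta\cdot y-\Lambda(x,y))$;
3. a *Dirichlet pair* if its density is proportional to $e^{\alpha\cdot x+\beta\cdot y}\Lambda(x,y)^{-c}$ with $c>0$.

All parameter values that give an integrable function are allowed.

**Definition 3.2.** The pair $(X,Y)$ is *standard* if, after separate invertible affine transformations of $X$ and $Y$,
$$X=(X^\circ+\sigma(W),\,W),\qquad Y=(Y^\circ+\tau(Z),\,Z).$$
Here $X^\circ=(X^{(i)})_i$ and $Y^\circ=(Y^{(i)})_i$, and each $(X^{(i)},Y^{(i)})$ is a Gaussian, gamma or Dirichlet pair. These pairs, $W$ and $Z$ are mutually independent, and $\sigma,\tau$ are measurable. The list of pairs may be empty, and $W$ or $Z$ may be absent.

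**Lemma 3.1.** *A standard pair has additive noise models in both directions.*

*Proof.* By symmetry we treat one direction. The claim is familiar for Gaussian pairs. For the other two families put $R_k(x)=\sum_jM_{jk}e^{x_j}$. The conditional density of $Y$ is proportional to
$$\prod_{k\ge1}\exp\big(\beta_ky_k-R_k(x)e^{y_k}\big)\qquad\text{or}\qquad e^{\beta\cdot y}\Big(\sum_{k\ge0}R_k(x)e^{y_k}\Big)^{-c}.$$
Integrability makes each $R_k$ that appears positive. These are location families, with $f_k=-\log R_k$ and $f_k=-\log(R_k/R_0)$ respectively. Hence $Y^\circ=f^\circ(X^\circ)+\epsilon^\circ$ with $\epsilon^\circ\perp\!\!\!\perp X^\circ$. Finally, $X^\circ$ is a function of $X$, and $Y-(f^\circ(X^\circ),0)=(\epsilon^\circ+\tau(Z),Z)$ is independent of $X$. □

The nuisance variables matter even for a scalar effect with Gaussian noise. Let $W,N_1,N_2$ be independent standard normals, and put $X=(N_1+\sin W,W)$ and $Y=X_1-\sin X_2+N_2$. This nonlinear model is invertible, since $X-(Y/2,0)\perp\!\!\!\perp Y$.

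## 4 The classification

We now prove the converse of lemma 3.1. Fix an invertible regular model with joint density $e^{-\ell}$ and noise density $e^{-\phi}$.

**Lemma 4.1.** *The backward mechanism $g$ can be taken continuous, the backward noise has a smooth positive density $e^{-\psi}$, and*
$$\ell(x,y)=\phi(y-f(x))-\log p_X(x)=\psi(x-g(y))-\log p_Y(y)\tag{1}$$
*everywhere. There is a product of balls $\mathcal X\times\mathcal Y$ on which $\ell''$ is positive definite, $g$ is smooth, and $(x,y)\mapsto(x-g(y),\,y-f(x))$ is a local diffeomorphism.*

*Proof.* The noise density is bounded and continuous, so $p_Y$ is continuous and positive. By Scheffé's lemma, $y\mapsto p(\cdot\mid y)$ is continuous in $L^1$. For almost all $y$ it is the translate by $g(y)$ of a fixed density. The translates of a density form a closed subset of $L^1$, homeomorphic to $\mathbb R^m$. This gives a continuous $g$ for which (1) holds everywhere.

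Regularity implies $\ell\to\infty$ at infinity. So for small $\theta$, the function $\ell-\theta\cdot(x,y)$ attains its minimum over a large ball in the interior. Taking $\theta$ to be a regular value of $\nabla\ell$ gives a point where $\ell''>0$. Now
$$\nabla\ell(x,y)=\big(\nabla\psi(x-g(y)),\ \nabla\phi(y-f(x))\big),$$
and $\psi''$ and $\phi''$ are the diagonal blocks of $\ell''$. The remaining claims follow from the inverse function theorem. □

We describe the interaction by a normal form. At a point $e$ where $h=\phi''(e)>0$, define
$$\Delta_e(a,t)=\phi(e+a+t)-\phi(e+a)-\phi(e+t)+\phi(e),$$
$$\nu_e(t)=h^{-1}\big(\nabla\phi(e+t)-\nabla\phi(e)\big).$$
Let $s_e$ be the local inverse of $\nu_e$ at $0$, and put $D_e(u,v)=\Delta_e(s_e(u),s_e(v))$. This function is symmetric, and its part linear in $v$ is $h(u,v)$. Its Taylor series therefore has the form
$$D_e(u,v)=h(u,v)+\sum_{j,k\ge2}h^{\otimes k}\big(T_e^{jk}u^{\otimes j},v^{\otimes k}\big),\tag{2}$$
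where $T_e^{jk}$ is symmetric in its inputs and in its outputs, and $T_e^{kj}$ is its $h$-adjoint. We extend $h$ bilinearly to complex vectors. Tildes denote the same objects for $\psi$.

**Lemma 4.2.** *At $(x,y)\in\mathcal X\times\mathcal Y$ put $e=y-f(x)$, $d=x-g(y)$, $F=Df(x)$ and $G=Dg(y)$. Then $hF=G^\top\tilde h$, and for all $\xi,t$,*
$$\Delta_e\big(f(x)-f(x+\xi),\,t\big)=\tilde\Delta_d\big(\xi,\,g(y)-g(y+t)\big),\tag{3}$$
$$\nu_e\big(f(x)-f(x+\xi)\big)=-F\tilde\nu_d(\xi),\qquad \tilde\nu_d\big(g(y)-g(y+t)\big)=-G\nu_e(t).\tag{4}$$
*Moreover,*
$$T_e^{jk}(-F)^{\otimes j}=(-F)^{\otimes k}\,\tilde T_d^{jk}.\tag{5}$$

*Proof.* By (1), both sides of (3) are the same double difference of $\ell$. Differentiating in $t$ at $0$ gives
$$h\,\nu_e(f(x)-f(x+\xi))=-G^\top\tilde h\,\tilde\nu_d(\xi).$$
Differentiating again in $\xi$ at $0$ gives $hF=G^\top\tilde h$, and hence the first half of (4). The second half is symmetric. Thus (3) says that $D_e(-Fu,v)=\tilde D_d(u,-Gv)$ for all small $u,v$. Since $G$ is the adjoint of $F$, comparing Taylor coefficients gives (5). □

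As $F$ depends only on $x$ and $G$ only on $y$, their common rank $r$ is constant on $\mathcal X\times\mathcal Y$.

Call a set $A\subset\mathbb R^n$ *$r$-flat* if, for every $y\in\mathbb R^n$, the set $\nabla\phi(y+A)$ lies in an affine subspace of dimension $r$. This condition is the vanishing of minors that are analytic in $y$ and in finitely many points of $A$. It therefore suffices to check it for $y$ in an open set. Translates of $r$-flat sets are $r$-flat.

Differentiating (1) in $y\in\mathcal Y$ gives
$$\nabla\phi(y-f(x))=-Dg(y)^\top\nabla\psi(x-g(y))-\nabla\log p_Y(y)\qquad\text{for all }x .$$
So $-f(\mathbb R^m)$ is $r$-flat. If $r=0$, then $\nabla_y\ell$ does not depend on $x$, so $X\perp\!\!\!\perp Y$ and the pair is standard. Assume from now on that $r\ge1$.

Let $(x_*,y_*)$ be the centre of $\mathcal X\times\mathcal Y$, with residuals $e_*$ and $d_*$. Symbols without a subscript now refer to this point. Lengths and orthogonal projections in $\mathbb R^n$ refer to $h=\phi''(e_*)$. Fix an open ball $B$ about $0$ on which $s$ is an analytic diffeomorphism. For an $r$-dimensional subspace $P$, put $A_P=s(P\cap B)$. We call $P$ a *flat plane* if $A_P$ is $r$-flat.

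**Lemma 4.3.**

*(i) The flat planes form a compact set.*

*(ii) Let $a$ be a smooth map into an $r$-flat set, with $a(0)=0$ and $Da(0)$ of rank $r$. Then $P=\operatorname{Im}Da(0)$ is flat, and $a$ maps a neighbourhood of $0$ onto a neighbourhood of $0$ in $A_P$.*

*(iii) If $P$ is flat and $\phi''(e)>0$, then $\nu_e(A_P)\subset P$. Also $D_e(u,v)=D_e(u,\Pi v)$ for $u\in P$, where $\Pi$ is the $\phi''(e)$-orthogonal projection onto $P$. Hence $T_e^{jk}P^{\otimes j}\subset P^{\otimes k}$.*

*Proof.* (i) The vanishing of the minors is a closed condition on $P$.

(ii) The image of $\nu\circ a$ lies in a subspace of dimension $r$. This subspace contains $\operatorname{Im}Da(0)$, so it is $P$, and $\nu\circ a$ is a submersion onto $P$ at $0$. Thus a neighbourhood of $0$ in $A_P$ is $r$-flat. By analyticity, so is all of $A_P$.

(iii) Wherever $\phi''(y)$ is invertible, the affine subspace containing $\nabla\phi(y+A_P)$ must be $\nabla\phi(y)+\phi''(y)P$. Taking $y=e$ gives the first claim. For $a\in A_P$, it also shows that the gradient of $t\mapsto\Delta_e(a,t)$ lies in $\phi''(e+t)P$. In the coordinate $v=\nu_e(t)$, this says that the function is constant in directions orthogonal to $P$. □

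By (ii), each $\operatorname{Im}Df(x)$ with $x\in\mathcal X$ is flat. The manifold $A_P$ may be curved, and the next lemma lets us replace it by a linear one.

**Lemma 4.4.** *Every connected component $\mathcal C$ of the set of flat planes contains a plane $P$ with $A_P\subset P$.*

*Proof.* For $a\in A_P$ let $P_a$ be the tangent plane at $a$. By lemma 4.3(ii), $P_a$ is flat and $A_P-a$ agrees with $A_{P_a}$ near $0$. So $\mathcal C$ is closed under $P\mapsto P_a$.

Define $\Gamma$ by $h(\Gamma(u,v),w)=\phi'''(e_*)(u,v,w)$. Then $s(u)=u-\frac12\Gamma(u,u)+O(|u|^3)$. Consequently, along any curve $a(t)$ in $A_P$, the projection $\Pi$ onto $P_{a(t)}$ satisfies
$$\dot\Pi v=-(1-\Pi)\,\Gamma(\dot a,v),\qquad v\in P_{a(t)}.\tag{6}$$

For a subspace $U$ let
$$\mathcal C_U=\{P\in\mathcal C: U\subset P_a\text{ for all }a\in A_P\}.$$
By analyticity it is enough to check the condition near $a=0$. This set is compact and closed under $P\mapsto P_a$, and $\mathcal C_{\{0\}}=\mathcal C$. We show that if $\mathcal C_U\neq\emptyset$ and $\dim U<r$, then $\mathcal C_{U'}\ne\emptyset$ for a larger $U'$. The lemma is the case $\dim U=r$.

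Maximize $h(\Gamma(u,u),u)$ over $P\in\mathcal C_U$ and unit vectors $u\in P\cap U^\perp$. Varying $u$ shows that the component of $\Gamma(u,u)$ in $P\cap U^\perp$ is parallel to $u$. Next move along a curve in $A_P$ with initial velocity $u$, replacing $u$ by its normalized projection onto the tangent plane. By (6) the objective has derivative $-3|(1-\Pi)\Gamma(u,u)|^2$, which must vanish. Hence
$$\Gamma(u,u)\in U':=U+\mathbb Ru .$$

Let $\mathcal K=\{P\in\mathcal C_U:u\in P\}$, a nonempty compact set. For $P\in\mathcal K$, solve $\dot a=\Pi u$ in $A_P$ with $a(0)=0$, and put $w=(1-\Pi)u$. By (6) and $\Gamma(u,u)\in U'$,
$$\tfrac{d}{dt}|w|^2=2h\big(w,\Gamma(\Pi u,\Pi u)\big)=O(|w|^2).$$
So $w\equiv0$ and $a(t)=tu$. Then (6) gives $P_{tu}=e^{-t\Gamma_u}P$ for small $t$, where $\Gamma_u=\Gamma(u,\cdot)$. Thus $\mathcal K$ is invariant under this flow.

Since $\Gamma_u$ is self-adjoint, $e^{-t\Gamma_u}P$ converges as $t\to\infty$ to a $\Gamma_u$-invariant plane $Q\in\mathcal K$. For small $t$ we have $Q_{tu}=Q$, so $A_Q-tu$ agrees with $A_Q$ near $0$. By analyticity, $\nu(a+tu)\in Q$ for all $a\in A_Q$. Differentiating at $t=0$ gives $u\in Q_a$. Hence $Q\in\mathcal C_{U'}$. □

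Write $L_0(t)=t$, and $L_\kappa(t)=\kappa^{-1}\log(1+\kappa t)$ for $\kappa>0$.

**Lemma 4.5.** *Let $\chi$ be analytic on $\mathbb R^r$ with $\chi''(0)>0$, and form $D_e$ and $T_e$ from $\chi$. Suppose that the trace of every word in $T_e$ is constant for $e$ near $0$. Then $\mathbb C^r$ has a decomposition $u=u_0+\dots+u_q$, orthogonal for the Hermitian form $\chi''(0)(u,\bar v)$, such that*
$$D_0(u,\bar u)=\sum_{i=0}^qL_{\kappa_i}(|u_i|^2),\qquad \kappa_0=0,\quad \kappa_1,\dots,\kappa_q>0 .$$

*Proof. Step 1: a metric on all of $\mathbb C^r$.* Each trace is a polynomial in the derivatives of $\chi$ divided by a power of $\det\chi''$. By analyticity it has the same value wherever $\chi''>0$.

Where $\chi''(z+\bar z)>0$, the function $\chi(z+\bar z)$ is a Kähler potential. In the holomorphic chart $u\mapsto z+s_e(u)$, with $e=z+\bar z$, it equals $D_e(u,\bar u)$ plus a pluriharmonic function. By (F1), any two of these charts are related by a unitary map that is an isometry of the metric.

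In particular the Ricci form, whose matrix is $-(\log\det\chi'')''$, has constant eigenvalues. So there is a constant $C$ with
$$|(\log\det\chi'')''(u,u)|\le C\chi''(u,u)$$
wherever $\chi''>0$. Along a segment from $0$, this keeps $\log\det\chi''$ bounded up to the first degenerate point. There is therefore no such point, and the metric is defined on all of $\mathbb C^r$.

*Step 2: Killing fields.* The stabilizers in $U(r)$ of the finite truncations of $T_0$ form a decreasing chain of compact Lie groups, which is eventually constant. So a unitary map that matches a long enough truncation of $T_0$ with that of $T_e$ matches the whole families. A local section of the orbit map lets us choose it smoothly in $z$. We obtain holomorphic isometries, defined on a fixed neighbourhood of $0$ and smooth in $z$, that send $0$ to $z$ and reduce to the identity at $z=0$. Their derivatives in $z$ are holomorphic Killing fields with arbitrary values at $0$.

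*Step 3: a homogeneous model.* Let $\mathfrak g$ be the Lie algebra of germs at $0$ of holomorphic Killing fields, and $\mathfrak h$ the subalgebra vanishing at $0$. Let $\mathsf G$ be the simply connected group of $\mathfrak g$, and $\mathsf H$ the connected subgroup of $\mathfrak h$.

The Kähler form at $0$ is a 2-cocycle on $\mathfrak g$, and by step 2 its radical is $\mathfrak h$. So $\mathsf H$ is the identity component of a stabilizer for the coadjoint action of $\mathsf G$ on the dual of the corresponding central extension. In particular it is closed; this argument is from [15]. Hence $\mathsf M=\mathsf G/\mathsf H$ is a simply connected homogeneous Kähler manifold, locally isomorphic to ours.

*Step 4: identifying the model.* By (F2) the local isomorphism extends to a holomorphic local isometry $\mathbb C^r\to\mathsf M$. Composing with the projection in (F3) gives a bounded holomorphic submersion on $\mathbb C^r$. By Liouville's theorem the bounded domain is a point. So $\mathsf M$ is the product of a flat space and flag manifolds $K_i/H_i$.

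The imaginary translations of $\mathbb C^r$ are commuting Killing fields that span the tangent space over $\mathbb C$. By (F2) they give an abelian subalgebra of the Lie algebra of each $K_i$ with the same spanning property. Thus $\dim_{\mathbb C}K_i/H_i\le\operatorname{rank}K_i$, and by (F4) each factor is a projective space.

In suitably scaled affine coordinates $w$, the potential of $\mathsf M$ is $\sum_iL_{\kappa_i}(|w_i|^2)$. Neither this nor $D_0(u,\bar u)$ has purely holomorphic or antiholomorphic terms, so the two are equal. Comparing the terms linear in $\bar u$ shows that $w$ is a linear, and hence unitary, function of $u$. □

From now on let $P=\operatorname{Im}Df(x_*)$, and write $L_i=L_{\kappa_i}$.

**Lemma 4.6.** *There are constants $\kappa_0=0$ and $\kappa_1,\dots,\kappa_q>0$, and a decomposition $P^{\mathbb C}=P_0\oplus\dots\oplus P_q$ orthogonal for $h(u,\bar v)$, such that*
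$$\Delta(s(u),t)=\sum_{i=0}^qL_i\big(h(u_i,\nu(t))\big)\tag{7}$$
*for small $u\in P$ and small $t\in\mathbb R^n$. As an identity of Taylor series in $u$, it holds for every $t$.*

*Proof.* Let $\mathcal C$ be the component of the set of flat planes that contains every $\operatorname{Im}Df(x)$, $x\in\mathcal X$. Let $O_e$ be a word in $T_e$, acting on $N$ tensor factors, with $e$ near $e_*$. By lemma 4.3(iii), $O_e$ preserves $Q^{\otimes N}$ for each $Q\in\mathcal C$. The trace of this restriction is continuous in $Q$. It is a sum of some of the eigenvalues of $O_e$, so it takes finitely many values. It therefore has a value $I(e)$ that does not depend on $Q$ and is continuous in $e$.

By lemma 4.1, every $e$ near $e_*$ occurs at a point $(x,y)$ whose backward residual is exactly $d_*$. At that point (5) gives $O_eF^{\otimes N}=F^{\otimes N}\tilde O_{d_*}$, with $F=Df(x)$. So $I(e)$ is a sum of some of the eigenvalues of the fixed operator $\tilde O_{d_*}$. Hence $I$ is constant near $e_*$.

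Take $Q\in\mathcal C$ with $A_Q\subset Q$ from lemma 4.4, and let $\chi$ be the restriction of $\phi(e_*+\cdot)$ to $Q$. By lemma 4.3(iii), the normal forms of $\chi$ near $0$ are the restrictions to $Q$ of those of $\phi$. So lemma 4.5 applies to $\chi$. The restrictions of $T$ to $P$ and to $Q$ have the same traces, so by (F1) the conclusion of that lemma holds on $P^{\mathbb C}$ as well.

Separating $u$ from $\bar u$ gives $D(u,v)=\sum_iL_i(h(u_i,v))$ for $u,v\in P$. Lemma 4.3(iii) extends this to all small $v$, which is (7). Each Taylor coefficient of (7) in $u$ is analytic in $t\in\mathbb R^n$, which gives the last claim. □

The next lemma solves (7). It needs only smoothness, so that it can be applied to $\psi$ as well.

**Lemma 4.7.** *Let $\phi$ be any smooth function on $\mathbb R^n$ with $e^{-\phi}$ integrable and $h=\phi''(e_*)>0$. Let $P$ be a subspace with $P^{\mathbb C}=P_0\oplus\dots\oplus P_q$, and let $\kappa_0=0$ and $\kappa_1,\dots,\kappa_q>0$. Suppose that (7) holds for every $t$ as a Taylor series in $u\in P$.*

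*(i) Then $\partial_u\partial_v\phi\equiv0$ for $u\in P_i$ and $v\in P_j$ with $i\ne j$.*

*(ii) Suppose also that the $P_i$ are complexifications of real subspaces. Then there are linear coordinates $(t^{(0)},\dots,t^{(q)},z)$, with $P_i$ inside the space of $t^{(i)}$, and measurable $\tau_i,\phi_\#$ such that for almost every $z$,*
$$\phi=\phi_\#(z)+\sum_{i=0}^q\phi_i\big(t^{(i)}-\tau_i(z)\big).$$
*Up to linear terms, $\phi_i(t)=\kappa_i^{-1}\log(1+\sum_ke^{t_k})$ for $i\ge1$, and $\phi_0$ is a sum with one term $c_kt_k^2$ or $e^{t_k}$ for each coordinate.*

*Proof.* Subtracting a linear function does not affect (7), so until the last paragraph assume $\nabla\phi(e_*)=0$. Write $\phi_u=\partial_u\phi$. Then (7) reads
$$\phi(y+s(u))=\phi(y)+\gamma(u)+\sum_iL_i(\phi_{u_i}(y)),\tag{8}$$
where $\gamma(u)=\phi(e_*+s(u))-\phi(e_*)$.

(i) The quadratic terms of (8) show that $\phi_{uv}=V_{uv}(\nabla\phi)$ for $u,v\in P^{\mathbb C}$, where
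$$V_{uv}(\theta)=-\sum_i\kappa_i(\theta\cdot u_i)(\theta\cdot v_i)+\text{an affine function of }\theta .$$
Near $e_*$, two further derivatives give
$$\phi_{uvww'}=V_{uv}''[\phi''w,\phi''w']+\phi'''(u,v,\cdot)^\top(\phi'')^{-1}\phi'''(w,w',\cdot).$$
The left side and the last term are symmetric under exchanging $(u,v)$ with $(w,w')$. So the remaining term is symmetric too.

Let $0\neq u\in P_i$ with $i\ge1$, let $v\in P_j$ with $j\ne i$, and take $w=w'=u$. Since $V_{uv}$ is affine, the symmetry gives $\kappa_i\phi_{uu}\phi_{uv}=0$ near $e_*$. The polynomial $V_{uu}V_{uv}$ thus vanishes on an open set. As $V_{uu}\ne0$, we get $V_{uv}=0$.

(ii) We now use $P_i$ for the real subspaces. Fix $i$ and put $\kappa=\kappa_i$. Let $\Phi=e^{\kappa\phi}$ if $\kappa>0$, and $\Phi=\nabla\phi$ if $\kappa=0$. For $u\in P_i$, (8) becomes
$$\Phi(y+s(u))=e^{\kappa\gamma(u)}(1+\partial_u)\Phi(y).$$
Differentiating with respect to $u$ in a direction $v\in P_i$ gives
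$$\big(\partial_{Ds(u)v}-\kappa\,D\gamma(u)v\big)(1+\partial_u)\Phi=\partial_v\Phi .$$
Replace $u$ by $\rho u$ and compare powers of $\rho$. If $w_j$ is the coefficient of $\rho^j$ in $Ds(\rho u)v$, then
$$(\partial_{w_j}+\kappa b_j)\Phi=(-\partial_u)^j\partial_v\Phi\tag{9}$$
for constants $b_j$. Let $E_i\supset P_i$ be the span of all the $w_j$ as $u,v,j$ vary.

Let $\mathcal S$ be the span of all derivatives of $\Phi$ of positive order along $P_i$, together with $\Phi$ itself if $\kappa>0$. By (9) and polarization,
$$\mathcal S=\{(\partial_w+\kappa b)\Phi:\ w\in E_i,\ b\in\mathbb R\}.$$
Each $\partial_w$ with $w\in E_i$ acts on $\Phi$ as a polynomial in derivatives along $P_i$, so it preserves $\mathcal S$. For the same reason, $\phi_w$ is a polynomial in derivatives of $\phi$ of positive order along $P_i$. Applying this once for $i$ and once for $j$ extends (i) to
$$\phi_{ww'}\equiv0\qquad(w\in E_i,\ w'\in E_j,\ i\ne j).$$
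In particular the $E_i$ are $h$-orthogonal.

*The case $\kappa>0$.* For differential operators $\pi,\pi'$ with constant coefficients along $E_i$, put $\langle\pi\Phi,\pi'\Phi\rangle=(\pi\pi'\Phi)(e_*)$. This is well defined on $\mathcal S$. It is positive definite, because
$$\big((\partial_w+b)^2\Phi\big)(e_*)=\Phi(e_*)\big(\kappa h(w,w)+b^2\big).$$
So $\dim\mathcal S=N+1$, where $N=\dim E_i$, and the $\partial_w$ are commuting self-adjoint operators on $\mathcal S$.

Decompose $\Phi$ into joint eigenfunctions, $\partial_w\Phi_k=\lambda_k(w)\Phi_k$. The functions $\sum_k(\lambda_k(w)+b)\Phi_k$ fill $\mathcal S$. Hence there are exactly $N+1$ eigenvalues $\lambda_0,\dots,\lambda_N$, and they are affinely independent. Use the coordinates $t_k=\lambda_k-\lambda_0$ on $E_i$. On each coset of $E_i$ we then have
$$\phi=\kappa^{-1}\log\Big(B_0+\sum_{k\ge1}B_ke^{t_k}\Big)+\text{a fixed linear function}.$$

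*The case $\kappa=0$.* Define a commutative product on $E_0$ by $\partial_w\partial_{w'}\nabla\phi=\partial_{w\circ w'}\nabla\phi$. The multiplication operators commute. They are self-adjoint, since $h(w\circ w',w'')=\phi_{ww'w''}(e_*)$. Take an orthogonal basis of joint eigenvectors $w_k$. By commutativity $w_k\circ w_l=0$ for $k\ne l$, and after rescaling $w_k\circ w_k$ is $0$ or $w_k$.

We have $\phi_{ww'}=\phi_{w\circ w'}+h(w,w')$. So the mixed derivatives in this basis vanish. Along $w_k$, up to an additive constant, $\phi$ is $c_kt^2+Bt$ or $Be^t-c_kt$ with $c_k>0$ fixed.

Finally, restore the linear term and let $z$ be a coordinate on a complement of $\bigoplus E_i$. For each $z$, the function $\phi$ is a sum of the terms just found, with coefficients $B$ depending on $z$. The coefficients inside a logarithm are nonnegative, since its argument is always positive. For almost every $z$ the slice of $e^{-\phi}$ is integrable. This forces those coefficients, and the coefficients of the terms $Be^t$, to be strictly positive. Every $B$ can then be absorbed into a translation $\tau_i(z)$ and into $\phi_\#(z)$. □

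**Theorem 4.1.** *A regular additive noise model $Y=f(X)+\epsilon$, with $X\in\mathbb R^m$ and $Y\in\mathbb R^n$, is invertible if and only if $(X,Y)$ is standard.*

*Proof.* One direction is lemma 3.1. For the other we continue with the notation above.

*Step 1: the decomposition is real.* By lemma 4.7(i), the spaces $P_i$ of lemma 4.6 are orthogonal for $h(u,v)$ as well as for $h(u,\bar v)$. Hence $\overline{P_i}=P_i$. We regard them as real subspaces, with orthogonal projections $\Pi_i$. Lemma 4.7(ii) now applies to $\phi$.

*Step 2: the interaction formula is global.* Let $A=f(x_*)-f(\mathbb R^m)$. Let $\mathcal Z$ be the set of $a\in\mathbb R^n$ for which
$$\Delta(a,t)=\sum_iL_i\big(h(\nu(a),\Pi_i\nu(t))\big)\tag{10}$$
holds for $t$ near $0$. Comparing Taylor coefficients in $t$ shows that $\mathcal Z$ is the common zero set of analytic functions on $\mathbb R^n$. By (7) it contains $A_P$. We claim that $A\subset\mathcal Z$.

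For $a\in A\cup\mathcal Z$ and $y$ near $e_*$, we have $\nabla\phi(y+a)-\nabla\phi(y)\in\phi''(y)P$. For $\mathcal Z$ this follows by differentiating (10), and for $A$ it follows from flatness. So $A\cup\mathcal Z$ is $r$-flat. For each $a\in A$, the map $\nu$ therefore sends $(A\cup\mathcal Z)-a$ into an $r$-dimensional subspace $Q$. Within the neighbourhood $a+s(B)$, the set $A\cup\mathcal Z$ thus lies in the connected analytic $r$-manifold $a+A_Q$.

Call a point of $A$ *good* if it lies on an $r$-dimensional submanifold contained in $\mathcal Z$. If $a+s(B)$ contains a good point, then $\mathcal Z$ contains an open part of $a+A_Q$, and hence all of it. Every point of $A$ in that neighbourhood is then good. Since $0$ is good and $A$ is connected, $A\subset\mathcal Z$.

For fixed $a\in A$, (10) extends in $t$ to the component of $0$ in the open set where all the logarithms are defined. At a boundary point of this component the right side would tend to $-\infty$ while the left side stays finite. So (10) holds for all $t$. Using (4), we obtain for all $x,y$
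$$\ell(x,y)=\psi(x-g(y_*))+\phi(y-f(x_*))+\sum_iL_i(b_i(x,y))+\text{const},\tag{11}$$
where $1+\kappa_ib_i>0$ and
$$b_i(x,y)=-\tilde h\big(\tilde\nu(x-x_*),\,G\Pi_i\nu(y-y_*)\big).$$

*Step 3: the backward noise.* As the adjoint of $F$, the map $G$ is injective on $P$. Put $\tilde P_i=GP_i$ and $\tilde P=\bigoplus\tilde P_i$. Write a small $u\in\tilde P$ as $-Gv$ with $v\in P$. By (4), $\tilde s(u)=g(y_*)-g(y_*+s(v))$. Then (3) and (11) give
$$\tilde\Delta(\tilde s(u),\xi)=\sum_iL_i\big(\tilde h(u_i,\tilde\nu(\xi))\big)\qquad\text{for all }\xi .$$
So lemma 4.7(ii) applies to $\psi$, with the same constants $\kappa_i$.

*Step 4: assembly.* Use the coordinates of lemma 4.7(ii) for $y-f(x_*)$, and put $y^{(i)}=t^{(i)}-\tau_i(z)$. Define $x^{(i)}$ and $w$ from $\psi$ in the same way. The substitutions $t^{(i)}\mapsto t^{(i)}-\tau_i(z)$ preserve Lebesgue measure.

The function $b_i$ is affine in $\nabla\psi_i(x^{(i)})$ and affine in $\nabla\phi_i(y^{(i)})$, and depends on nothing else. By (11), $W$, $Z$ and the pairs $(X^{(i)},Y^{(i)})$ are mutually independent. Up to a constant, the $i$th pair has negative log density $\psi_i+\phi_i+L_i(b_i)$.

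Let $i\ge1$, and write $x,y$ for the coordinates of this pair, with $x_0=y_0=0$. The gradients are affine in the probability vectors $(e^{x_j}/\sum e^{x_{j'}})_j$ and $(e^{y_k}/\sum e^{y_{k'}})_k$. So
$$1+\kappa_ib_i=\frac{\sum_{j,k}M_{jk}e^{x_j+y_k}}{\sum_je^{x_j}\,\sum_ke^{y_k}} .$$
Positivity gives $M_{jk}\ge0$. The denominators cancel against $\psi_i$ and $\phi_i$, leaving a Dirichlet pair with $c=1/\kappa_i$.

For $i=0$, call a coordinate quadratic or exponential according to its term in $\psi_0$ or $\phi_0$. Then $b_0$ is affine, on each side, in the quadratic coordinates and in the exponentials of the others. By integrability, the total coefficient of each $e^{y_k}$ is nonnegative for almost all $x$. It therefore involves no quadratic coordinate of $x$, and it is a nonnegative combination of $1$ and the $e^{x_j}$. The same holds with $x$ and $y$ exchanged.

This block thus splits into a Gaussian pair and a gamma pair. If one of them has coordinates on only one side, absorb those coordinates into $W$ or $Z$. □

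## 5 Related research

Hoyer et al. [2] derived a differential equation that invertible scalar models must satisfy. Zhang and Hyvärinen [3] solved it and listed five cases. Their result is the closest predecessor of theorem 4.1. It needs only three derivatives, so theorem 4.1 extends it in dimension and not in smoothness. Peters et al. [4] passed from pairs to DAGs, and corollary 6.3 adapts their argument.

For vectors, the Ghurye–Olkin theorem [6] treats linear maps, and [7] studies linear causal discovery among groups of variables. Göbler, Windisch and Drton [5] extend nonlinear additive noise models to groups, under the condition that a differential equation is not satisfied. Theorem 4.1 replaces that condition, for regular models, by an explicit list. Recent work on calibrating kernel tests of residual independence [22] addresses the complementary statistical question.

The families in definition 3.1 are logarithmic versions of conditionally specified distributions of the kind studied in [18]. Our contribution is that, for regular models, there are no others. The occurrence of Gaussian and log-gamma laws echoes Ferguson's description of the location families that are exponential families [20]. The polynomials $V_{uv}$ in lemma 4.7 parallel the quadratic variance functions of [19].

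Several geometric ideas are borrowed. The normal form (2) is Calabi's diastasis in Bochner coordinates [13]. That constant curvature invariants imply local homogeneity is due to Prüfer, Tricerri and Vanhecke [14]. The geometry of a mixed Hessian, and its Kähler interpretation for functions $\phi(y-x)$, come from optimal transport [16, 17].

## 6 Consequences for structure learning

**Definition 6.1.** A noise vector is *exceptional* if, in some affine coordinates, it has the form $(\epsilon_1+\tau(Z),Z)$. Here $\epsilon_1$ is a scalar independent of $Z$, with density proportional to
$$e^{-t^2/2},\qquad e^{\beta t-e^t}\ \ (\beta>0),\qquad\text{or}\qquad e^{\beta t}(1+e^t)^{-c}\ \ (0<\beta<c).$$

A continuous exceptional density is log-concave on every line in some fixed direction. So multivariate $t$ noise, for example, is never exceptional.

**Corollary 6.1.** *In an invertible regular model with nonconstant $f$, the forward and backward noises are both exceptional. Conversely, every exceptional noise with a positive analytic density vanishing at infinity occurs in such a model.*

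*Proof.* Since $X$ and $Y$ are dependent, the standard form contains at least one pair. Take one coordinate of its noise. By the formulas in lemma 3.1, its conditional law given all the other noise coordinates is a translate of one fixed law from definition 6.1, up to scale. The same holds in the backward direction.

Conversely, choose a dependent scalar pair $(X,Y^\circ)$ with noise $\epsilon_1$, and put $Y=(Y^\circ+\tau(Z),Z)$. A correlated Gaussian pair serves in the first case. In the other two, take a gamma or Dirichlet pair with $\alpha=\beta$ and $\Lambda=1+e^x+e^y+2e^{x+y}$. The resulting model is regular and standard. □

Say that a map has a *linear direction* if its derivative along some fixed vector is a nonzero constant.

**Corollary 6.2.** *Suppose that a regular model with nonconstant $f$ is invertible, and that one of the two noises has all exponential moments finite. Then all pairs in its standard form are Gaussian, and both $f$ and $g$ have a linear direction.*

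*Proof.* Both noises of a gamma or Dirichlet pair have some infinite exponential moments, and adding an independent variable does not change this. So only Gaussian pairs occur. Then $f$ is a nonconstant affine function of $X^\circ$, which gives a linear direction, and likewise for $g$. □

A *regular DAG model* has vector-valued nodes $V_i=f_i(\mathbf{Pa}_i)+\epsilon_i$. Each $f_i$ is smooth and depends on every parent. The noises are independent, with positive analytic densities vanishing at infinity. Call a node *rigid* if either

1. its noise is not exceptional; or
2. its noise has all exponential moments, and for each parent the other parents can be fixed so that $f_i$ is nonconstant and has no linear direction.

**Corollary 6.3.** *Suppose that every node with parents is rigid in a regular DAG model with graph $\mathcal G$. Then every regular DAG model with the same distribution has graph $\mathcal G$.*

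*Proof.* Let $\mathcal G'$ be the other graph, and let $V$ be a sink of $\mathcal G$. Suppose that $V$ has children in $\mathcal G'$. Let $Y$ be the last of them in a topological order of $\mathcal G'$, and let $S$ consist of the predecessors of $Y$ other than $V$.

The Markov blanket of $V$ in $\mathcal G'$ lies in $S\cup\{Y\}$. So $f_V$ depends only on these nodes, and the law of $V$ given them is that of $f_V(Y,S)+\epsilon_V$.

Given $S=s$, the density of $V$ is proportional to a product of bounded smooth positive factors from $\mathcal G'$, one of which vanishes at infinity. Hence $Y=f'_Y(V,s)+\epsilon'_Y$ is a regular model. It is invertible, with backward mechanism $f_V(\cdot,s)$.

For some $s$ the pair is dependent. So $Y$ is a parent of $V$ in $\mathcal G$, and $\epsilon_V$ is exceptional by corollary 6.1. Thus $V$ must be rigid by the second condition. Choosing $s$ as in that condition contradicts corollary 6.2.

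So $V$ is a sink of both graphs. Its conditional law given the other nodes determines its mechanism up to a constant, and therefore its parents. Remove $V$ and repeat. □

## 7 Conclusion

We classified the invertible regular additive noise models between random vectors of any dimensions. They are assembled from Gaussian, gamma and Dirichlet pairs. For regular models this describes exactly when additive noise fits in both directions, and it gives identifiability conditions for DAGs that can be checked one node at a time.

Two assumptions limit the result. We have not shown whether analyticity of the noise density can be weakened to smoothness. Full support cannot be dropped. On pairs of positive definite matrices with $Y-X^{-1}$ positive definite, the density proportional to $\det(XY-I)\,e^{-\operatorname{tr}X-\operatorname{tr}Y}$ has Wishart additive noise in both directions and is not standard. This is a form of the Matsumoto–Yor property [21]. It suggests that for restricted supports the bounded domains excluded in lemma 4.5 will supply further families.
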